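# NARROWER BAND REDUCTIONS OF QUADRATIC MATRIX POLYNOMIALS, WITH SHARP BOUNDS IN THE LOW RANK CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ye reduced the $n\times n$ coefficients of $\lambda^2I-\lambda A-B$, by one unitary similarity with a prescribed first column, to lower bandwidth $\lceil n/2\rceil$. They obtained $p+1$ when a nontrivial combination of $A$ and $B$ has rank $p$. We replace these bounds by $\lfloor n/3\rfloor+2$ and $\lceil np/(n+p)\rceil+1$. Both reductions are finite in exact arithmetic, apply to real and complex matrices, and keep the prescribed column. The second is within one of the worst-case optimum when $p+1\le n^{2/3}$. For $p\le n/4$ we show, nonconstructively, that the optimum is $n+p-\sqrt{n^2+2p^2}+O(1)$. In the same range we determine it exactly for complex matrices with a free first column.

**Key words.** quadratic matrix polynomial, simultaneous reduction, band matrix, low rank perturbation

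**AMS subject classifications.** 65F15, 15A21, 14M15

## 1. Introduction

The Arnoldi process rests on the fact that a matrix can be brought to Hessenberg form by a unitary similarity with any given first column. For a quadratic matrix polynomial

$$\lambda^2I-\lambda A-B,\qquad A,B\in\mathbb F^{n\times n},\quad \mathbb F=\mathbb R\text{ or }\mathbb C,$$

the same similarity has to serve two matrices. Li and Ye [8, Theorem 2.2] proved that for each unit vector $q_1$ there is a unitary $Q$ over $\mathbb F$, with $Qe_1=q_1$, such that

$$(Q^*AQ)_{ij}=0\quad(i>2j),\qquad (Q^*BQ)_{ij}=0\quad(i>2j+1).\tag{1.1}$$

Both matrices then have lower bandwidth at most $\lceil n/2\rceil$. Suppose further that

$$\operatorname{rank}(\zeta B+\xi A)\le p\quad\text{for some }(\zeta,\xi)\ne(0,0).\tag{1.2}$$

Then their process, restarted after any breakdown, gives lower bandwidth at most $p+1$ [8, Theorem 3.1].

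Projection methods for matrix polynomials were developed further in [2, 7]. Staircases like (1.1) also occur in operator theory [11], and a reduction to bandwidth $p$ underlies the treatment of real diagonal plus rank $p$ matrices in [6]. Other zero patterns have been obtained by nonconstructive arguments. Examples are Pati's tridiagonalization of $4\times4$ matrices [10] and the universal patterns of An and Đoković [1].

Our objective is to narrow the band in both theorems of Li and Ye, under their hypotheses, and to find how far this can go. We obtain lower bandwidths

$$\Big\lfloor \frac n3\Big\rfloor+2\quad\text{in general},\qquad \Big\lceil\frac{np}{n+p}\Big\rceil+1\quad\text{under (1.2)}.$$

The first is smaller than $\lceil n/2\rceil$ for all $n\ge13$. The second is smaller than $p+1$ whenever $p^2\ge n+p$. Both constructions are *finite*: they use finitely many arithmetic operations and tests for zero, followed by one orthonormalization. They give up some of the zeros in the leading columns of (1.1) in exchange for the narrower band.

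To discuss optimality, let $\beta_{\mathbb F}(n,p)$ be the least lower bandwidth attainable for every pair satisfying (1.2) and every $q_1$. Let $\beta^0_{\mathbb F}(n,p)$ be the same quantity when $Qe_1$ is free. Put

$$g(n,p)=\max\Big\{g\in\mathbb Z_{\ge0}:\ gn+\binom g2\le p^2\Big\}.$$

For $4p\le n$ we prove

$$\beta^0_{\mathbb C}(n,p)=p-g(n,p),\qquad \beta_{\mathbb F}(n,p)=n+p-\sqrt{n^2+2p^2}+O(1).$$

Section 2 treats general pairs, and section 3 the low rank case. Section 4 contains the optimality results. We compare the bounds in section 5 and conclude in section 6.

**Notation.** We assume $n\ge2$ and $1\le p\le n$. Constants in $O(1)$ are absolute. We write $E_j=\operatorname{span}\{e_1,\dots,e_j\}$, with $E_j=0$ for $j\le0$, and

$$\mathcal W(X)=X+AX+BX.$$

A *flag* is a chain of subspaces $V_j$ with $\dim V_j=j$. Indices beyond the top denote the whole space. It is a *$b$-flag* if $\mathcal W(V_j)\subset V_{j+b}$ for all $j$. Orthonormalizing an adapted basis shows that a $b$-flag with $V_1=\operatorname{span}\{q_1\}$ is equivalent to a reduction to lower bandwidth at most $b$ with $Qe_1=q_1$. Since $\mathcal W$ depends only on $\operatorname{span}\{A,B\}$, under (1.2) we may assume $\operatorname{rank}B\le p$.

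## 2. Band reduction of monic quadratic matrix polynomials

We first let $A$ alone generate a Krylov subspace. The basis of that subspace is chosen last, to suit $B$.

### 2.1. Rectangular pencils

The following is a rectangular form of the Hessenberg–triangular reduction [9].

**LEMMA 2.1.** *Let $F,G:X\to Y$ be linear maps, where $x=\dim X$ and $y=\dim Y$ differ. Put $\sigma=\max(0,y-x)$. One can finitely construct flags of $X$ and $Y$ with $FX_i+GX_i\subset Y_{i+\sigma}$ for all $i$.*

*Proof.* Let $x>y$, and suppose that $X_i,Y_i$ have been found for some $i<y$. The induced map $F:X/X_i\to Y/Y_i$ has a nonzero null vector $v$. Add $v$ to $X_i$, and choose $Y_{i+1}$ to contain $Y_i$ and $Gv$. Once $i=y$, complete the flag of $X$ arbitrarily.

If $x<y$, apply this to the transposed maps and take annihilators. □

### 2.2. Decomposition theorem

**THEOREM 2.2.** *Let $A,B\in\mathbb F^{n\times n}$, and let $q_1\in\mathbb F^n$ be a unit vector. One can finitely construct a unitary $Q\in\mathbb F^{n\times n}$ with $Qe_1=q_1$ such that $Q^*AQ$ and $Q^*BQ$ have lower bandwidth at most $\lfloor n/3\rfloor+2$.*

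*Proof.* Put $b=\lfloor n/3\rfloor+2$, so that $n\le3b-4$. If $n\le2b$, then (1.1) suffices. Assume $n>2b$, which implies $b\ge5$.

The Arnoldi process for $A$, restarted if necessary, gives a subspace $X\ni q_1$ with

$$\dim X=b-3,\qquad \dim(X+AX)\le b-2.$$

Choose $X=V_{b-3}\subset V_{b-2}\subset V_{b-1}$ so that $V_{b-1}$ contains $AX$ and $Bq_1$. Then $V_{b-1}+\mathcal W(X)=V_{b-1}+BX$ has dimension at most $2b-5$. Each of the two vectors added to $X$ has two images. Hence we can choose

$$V_{2b-3}\supset V_{b-1}+\mathcal W(V_{b-2}),\qquad V_{2b-1}\supset V_{2b-3}+\mathcal W(V_{b-1}),$$

with any $V_{2b-2}$ between them.

Now $A$ and $B$ induce maps

$$V_{2b-3}/V_{b-1}\longrightarrow\mathbb F^n/V_{2b-1}$$

between spaces of dimensions $b-2>n-2b+1$. Lemma 2.1 supplies flags in both quotients. This defines $V_j$ for all $j\ge b-3$. Moreover $\mathcal W(V_j)\subset V_{j+b}$ for all $j\ge b-2$, the condition being vacuous for $j>2b-3$.

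It remains to choose the flag of $X$. For $1\le j\le b-3$ put

$$X_j=\{u\in X:\ Bu\in V_{j+b}\}.$$

These spaces are nested and contain $q_1$. Since $BX\subset V_{2b-3}$, we have

$$\dim X_j\ge(b-3)-(b-3-j)=j.$$

We can therefore choose nested $V_j\subset X_j$, beginning with $V_1=\operatorname{span}\{q_1\}$. They satisfy $BV_j\subset V_{j+b}$ and $AV_j\subset V_{b-1}$. This gives a $b$-flag. □

### 2.3. Hermitian case

If $A$ and $B$ are Hermitian or real symmetric, the reduced matrices vanish for $|i-j|>\lfloor n/3\rfloor+2$. Applied to the pair $(T,T^*)$, the theorem gives a finite reduction of any real or complex square matrix $T$ to the same band.

## 3. Low rank case

Let $\operatorname{rank}B\le p$, and write $\mathcal R$ for the range of $B$. Once the flag contains $\mathcal R$, only $A$ needs attention.

**LEMMA 3.1.** *Let $b\ge1$. Suppose that $V_1\subset\dots\subset V_{k+b}$, with $\dim V_j=j$, satisfy $\mathcal W(V_j)\subset V_{j+b}$ for $j\le k$ and $\mathcal R\subset V_{k+b}$. Then this chain extends finitely to a $b$-flag.*

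*Proof.* For $j=k+1,k+2,\dots$, choose $V_{j+b}\supset V_{j+b-1}+AV_j$. This is possible because $AV_{j-1}\subset V_{j+b-1}$. □

For a subspace $P$ define its *gap*

$$\gamma(P)=\dim(P+AP+\mathcal R)-\dim P.$$

Adding to $P$ a vector of $P+AP+\mathcal R$ does not increase the gap. If the gap is zero, adding any vector makes it at most one. Thus $P$ can be enlarged to any dimension up to $n$ while its gap stays at most $\max(\gamma(P),1)$.

The gap can also be reduced. The next lemma is the classical estimate for the smallest minimal index of a pencil, familiar from the theory of controllability subspaces [13].

**LEMMA 3.2.** *If $\gamma=\gamma(P)\ge1$, one can finitely construct $P'\supset P$ with*

$$\gamma(P')\le\gamma-1,\qquad \dim P'-\dim P\le\frac{n-\dim P}{\gamma}.$$

*Proof.* Put $W=P+AP+\mathcal R$, $x=n-\dim P$, and $k=\lfloor x/\gamma\rfloor\ge1$. For $v_1,\dots,v_k\in\mathbb F^n/P$ consider the equations

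$$v_1\equiv0,\qquad Av_i\equiv v_{i+1}\quad(i<k),\qquad Av_k\equiv0\pmod W.$$

There are $kx$ scalar unknowns and $(k+1)(x-\gamma)<kx$ equations. Take a nonzero solution, and let $P'=P+\operatorname{span}\{v_1,\dots,v_k\}$. Then $P'+AP'+\mathcal R=W+P'$. The first nonzero $v_i$ lies in $W/P$, so

$$\gamma(P')=\dim W-\dim(W\cap P')\le\gamma-1.\qquad\square$$

**THEOREM 3.3.** *Let $A,B\in\mathbb F^{n\times n}$ satisfy (1.2), and let $q_1\in\mathbb F^n$ be a unit vector. One can finitely construct a unitary $Q\in\mathbb F^{n\times n}$ with $Qe_1=q_1$ such that $Q^*AQ$ and $Q^*BQ$ have lower bandwidth at most*

$$b=\Big\lceil\frac{np}{n+p}\Big\rceil+1=p+1-\Big\lfloor\frac{p^2}{n+p}\Big\rfloor.$$

*Proof.* Put $g=p+1-b$. If $g=0$ or $n\le2b$, the results of [8] quoted above suffice. Otherwise $p\ge2$ and $n\ge5$, so $b\ge3$.

The line spanned by $q_1$ has gap at most $p+1$. Hence so does $P_0=\mathcal W(\operatorname{span}\{q_1\})$, and $\dim P_0\le3$. We construct $P_0\subset P_1\subset\dots\subset P_g$ with

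$$\gamma(P_s)\le p+1-s,\qquad n-\dim P_s\ge(n-3)\frac{p+1-s}{p+1}.$$

If $\gamma(P_s)<p+1-s$, take $P_{s+1}=P_s$. Otherwise apply Lemma 3.2, which multiplies the codimension by at least $(p-s)/(p+1-s)$.

Since $g\ge1$ and $g(n+p)\le p^2$, we have $g(n+p-2)<p^2-1$. Equivalently, $g(n-3)<(p+1)(b-2)$. Therefore

$$\dim P_g\le3+\frac{g(n-3)}{p+1}<b+1.$$

Enlarge $P_g$ to a space $V_b$ of dimension $b$ and gap at most $b$. Choose $V_{2b}\supset V_b+AV_b+\mathcal R$.

With $V_1=\operatorname{span}\{q_1\}$, the matrices $A,B$ induce maps $V_b/V_1\to V_{2b}/V_b$ between spaces of dimensions $b-1$ and $b$. Lemma 2.1, with $\sigma=1$, gives $\mathcal W(V_j)\subset V_{j+b}$ for $j\le b$. Lemma 3.1 completes the flag. □

## 4. Optimal bandwidth

### 4.1. Lower bounds

We count parameters, as was done for tridiagonal forms by Sturmfels and by Fong and Wu (see [5, 10]).

**THEOREM 4.1.** *Over either field,*

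$$\beta^0_{\mathbb F}(n,p)\ge p-g(n,p),\qquad \beta_{\mathbb F}(n,p)\ge p+1-g(n-1,p).$$

*Proof.* Consider the matrices of rank $p$ and lower bandwidth at most $b\le n$. Let $j_1<\dots<j_p$ index the columns that are independent of their predecessors. Column $j_k$ has at most $j_k+b$ free entries. It also enters, with one coefficient each, into the $n-j_k-(p-k)$ later dependent columns. These matrices therefore form a set of dimension at most $p(n+b)-\binom p2$.

Let $\epsilon=1$ if $q_1$ is prescribed, and $\epsilon=0$ otherwise. The flags form a manifold of dimension $\binom{n-\epsilon}2$. The pairs with $\operatorname{rank}B=p$ have dimension $n^2+p(2n-p)$. If all of them have a $b$-flag, then

$$n^2+p(2n-p)\le\binom{n-\epsilon}2+n^2-\binom{n-b}2+p(n+b)-\binom p2.$$

Over $\mathbb R$, these are dimensions of semialgebraic sets. With $g=p+\epsilon-b$, the inequality becomes $g(n-\epsilon)+g(g-1)/2\le p^2$. □

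Since $g(n-1,p)\le p^2/(n-1)$, the bound $p+1$ of Li and Ye is optimal when $p^2<n-1$. If $p+1\le n^{2/3}$, then

$$\frac{p^2}{n-1}-\frac{p^2}{n+p}=\frac{p^2(p+1)}{(n-1)(n+p)}\le1.$$

In that range the bandwidth in Theorem 3.3 exceeds $\beta_{\mathbb F}(n,p)$ by at most one.

Solving the quadratic inequality that defines $g(n,p)$ gives

$$p-g(n,p)=f(n,p)+O(1),\qquad f(n,p)=n+p-\sqrt{n^2+2p^2}.\tag{4.1}$$

The choice $p=\lfloor n/\sqrt2\rfloor$ shows that the constant $1/3$ in Theorem 2.2 cannot be lowered below $1-1/\sqrt2\approx0.293$.

### 4.2. The complex case

We show that the first bound of Theorem 4.1 is attained when $4p\le n$. The proof comes down to the following linear system. Sorting its solutions by their ranges follows Schofield's method for general quiver representations [12].

**LEMMA 4.2.** *Let $g,m\ge1$, $b\ge3g$, $p=b+g$, and $gm\le b^2-\binom g2$. Let $\pi:\mathbb C^p\to E_b$ be the coordinate projection, and put $K_i=\operatorname{span}\{e_{b+1},\dots,e_{b+i}\}$ and $K=K_g=\ker\pi$. Let $\Sigma_1,\dots,\Sigma_b\subset\mathbb C^p$ be subspaces with*

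$$\pi\Sigma_i\subset E_g,\qquad \Sigma_i\cap K\subset K_{i-1}\quad(i\le g),\qquad \Sigma_i\cap K=0\quad(i>g).$$

*Then there are $F\in\mathbb C^{b\times p}$, $G\in\mathbb C^{m\times m}$, and $w_1,\dots,w_b\in\mathbb C^m$ for which $T=0$ is the only $p\times m$ solution of*

$$FT=\pi TG,\qquad Tw_i\in\Sigma_i\quad(1\le i\le b).\tag{4.2}$$

*Proof.* For a nonzero subspace $X\subset\mathbb C^p$ put

$$\ell=\dim(X\cap K),\quad k=\dim\pi X,\quad t=\dim(\pi X\cap E_g),\quad s=\sum_{i=1}^g\dim(X\cap K_{i-1}),$$

and abbreviate $u=g-\ell$, $v=b-g$, $c=v+t-k$. Divide the subspaces into finitely many classes by fixing $k$, $t$, and all $\dim(X\cap K_i)$. Within a class:

- $X\cap K$ ranges over a Schubert cell of dimension $\ell g-\binom{\ell+1}2-s$;
- $\pi X$ ranges over a variety of dimension $k(b-k)-tc$;
- given these two, $X$ is specified by a linear map $\pi X\to K/(X\cap K)$, which has $ku$ parameters.

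The inclusion $FX\subset\pi X$ imposes $(k+\ell)(b-k)$ independent linear conditions on $F$. Fix a generic $F$. In each class, the set of $X$ satisfying this inclusion is then empty or has dimension at most $d-s$, where

$$d=\ell g-\binom{\ell+1}2+kg-\ell b-tc.$$

If the set is nonempty, then $d\ge s\ge\binom\ell2$. This gives

$$c(g+t)\le uv+tg-\ell^2.\tag{4.3}$$

The range $X$ of a nonzero solution $T$ of (4.2) satisfies $FX\subset\pi X$. Given $X$, the matrix $T$ has $(k+\ell)m$ parameters. Given $T$, the first equation imposes $km$ conditions on $G$. The vectors $w_i$ are subject to

$$\sum_{i=1}^b\big(\dim X-\dim(X\cap\Sigma_i)\big)\ge b(k+\ell-t)-s$$

conditions. So the solutions $(T,G,w)$ belonging to one class form a set of dimension at most $m^2+bm-\Delta$, where

$$\Delta=b(k+\ell-t)-\ell m-d.$$

We claim that $\Delta\ge0$. Substituting $k=v+t-c$ and $m\le b^2/g-(g-1)/2$ gives

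$$\Delta\ge\frac{uv^2}g+g(\ell-t)-\frac{\ell u}2-c(v-t).$$

As $t\le g\le v$, inequality (4.3) yields $(g+t)\Delta\ge h(t)$, where

$$h(t)=(g+t)\Big(\frac{uv^2}g+g(\ell-t)-\frac{\ell u}2\Big)-(v-t)(uv+tg-\ell^2).$$

The terms in $t^2$ cancel, so $h$ is affine. Since $0\le\ell,u\le g$ and $v\ge2g$,

$$h(0)=\ell\Big(g^2-\frac{gu}2+v\ell\Big)\ge0,\qquad h(g)=u(v^2-g^2-v\ell)\ge0.$$

This proves the claim.

A nonzero solution $T$ can be scaled without changing $(G,w)$. Hence the pairs $(G,w)$ that admit one form a set of dimension less than $m^2+bm$. Choose $(G,w)$ outside this set. □

**LEMMA 4.3.** *Let $4p\le n$ and $b=p-g(n,p)$. For all $A\in\mathbb C^{n\times n}$, $C\in\mathbb C^{n\times p}$, and $R\in\mathbb C^{p\times n}$, there are flags $(V_j)$ of $\mathbb C^n$ and $(U_j)$ of $\mathbb C^p$ with*

$$AV_j\subset V_{j+b},\qquad RV_j\subset U_j,\qquad CU_j\subset V_{j+b}\qquad(1\le j\le p).\tag{4.4}$$

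*Proof.* Write $g=g(n,p)$. If $g=0$, choose $V_p$ to contain the range of $C$, apply Lemma 3.1 with $k=0$, and choose nested $U_j\supset RV_j$.

Assume $g\ge1$, and put $N=p+b$ and $m=n-N$. The definition of $g$ gives $g\le p/4$ and $gm\le b^2-\binom g2$, as required in Lemma 4.2.

*Step 1: reduction to a linear problem.* Flag varieties are projective, so the triples $(A,C,R)$ admitting (4.4) form a Zariski closed set. It suffices to show that this set has an interior point.

Define $B$ by $Be_j=e_{j+b}$ for $j\le p$ and $Be_j=0$ otherwise. Factor it as $B=CR$ with $R=(I_p\ \ 0)$. Identify $\mathbb C^m$ with $\operatorname{span}\{e_{N+1},\dots,e_n\}$, and define $A$ by

$$Ae_j=j\,e_{j+b}+\varepsilon Fe_j\quad(j\le p),\qquad Ae_j=e_j+\omega_j\quad(p<j\le N),\qquad A|_{\mathbb C^m}=\varepsilon G.$$

Here $F:E_p\to E_b$, $G\in\mathbb C^{m\times m}$, $\omega_j\in\mathbb C^m$, and $\varepsilon\ne0$ are still to be chosen.

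Consider the map sending $S\in GL_n(\mathbb C)$ to the entries of $S^{-1}AS$ and $S^{-1}BS$ in the positions $j\le p$, $i>j+b$. It vanishes at $I$. Suppose that its differential there is surjective. By the implicit function theorem, for every nearby triple $(A',C',R')$ some $S$ near $I$ annihilates these entries of $A'$ and $C'R'$. As $R'$ remains injective on $SE_p$, the flags $V_j=SE_j$ and $U_j=R'V_j$ satisfy (4.4).

By the trace pairing, the differential is surjective exactly when

$$AY+BZ=YA+ZB\tag{4.5}$$

has no nonzero solution $(Y,Z)$ whose columns satisfy $y_i,z_i\in E_{\min(i-b-1,p)}$.

*Step 2: a limiting system.* Let $T,T'\in\mathbb C^{p\times m}$ hold the last $m$ columns of $Y,Z$, and let $D=\operatorname{diag}(1,\dots,p)$. The last $m$ columns of (4.5) read

$$B(DT+T')+\varepsilon FT=\varepsilon TG.$$

Divide the first $b$ rows of this equation by $\varepsilon$, and then put $\varepsilon=0$ throughout (4.5). We obtain

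$$FT=\pi TG,\qquad T'=-DT,\tag{4.6}$$

$$B(Dy_i+z_i)=\begin{cases}i\,y_{i+b}+z_{i+b},&i\le p,\\ y_i+T\omega_i,&p<i\le N.\end{cases}\tag{4.7}$$

Injectivity is an open condition. It is therefore enough to choose $F,G,\omega_j$ so that this system has only the zero solution.

*Step 3: elimination.* Fix $1\le i\le b$. Since $y_i=z_i=0$, equation (4.7) gives $z_{i+b}=-i\,y_{i+b}$, with $y_{i+b}\in E_{i-1}$. We shall use the fact that a vector $x\in E_p$ satisfies $Bx\in E_p$ only if $x\in E_g$.

If $i>g$, then $i+b>p$. Put $w_i=\omega_{i+b}$. Then

$$Tw_i=B(D-iI)y_{i+b}-y_{i+b}.$$

The matrix $D-iI$ is diagonal and is invertible on $E_{i-1}$, so $y_{i+b}\in E_g$. Thus $Tw_i$ lies in

$$\Sigma_i=\{B(D-iI)x-x:\ x\in E_g\}.$$

If $i\le g$, put $w_i=\omega_{i+2b}$. Equations (4.7) at $i+b$ and $i+2b$ give

$$Tw_i=B\big[(D-(i+b)I)y_{i+2b}+B(D-iI)y_{i+b}\big]-y_{i+2b}.$$

The bracket must lie in $E_g$. Its second term lies in $K_{i-1}$, and $y_{i+2b}\in E_{i+b-1}$. Hence $y_{i+2b}=x+x'$, where $x\in E_g$, $x'\in K_{i-1}$, and

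$$(D-(i+b)I)x'=-B(D-iI)y_{i+b}.$$

Thus $Tw_i$ lies in

$$\Sigma_i=\{B(D-(i+b)I)x-x-x':\ x\in E_g,\ x'\in K_{i-1}\}.$$

In both cases $\pi$ sends the displayed element of $\Sigma_i$ to $-x$. So the $\Sigma_i$ satisfy the hypotheses of Lemma 4.2, and they do not depend on $F,G,w_i$. Choose the latter by that lemma. Then $T=0$ and $T'=0$. The vectors $x$ and $x'$ above vanish, and hence so do all the $y_j$. By (4.7), so do all the $z_j$. □

**THEOREM 4.4.** *If $4p\le n$, then $\beta^0_{\mathbb C}(n,p)=p-g(n,p)$.*

*Proof.* Write $B=CR$ with $C\in\mathbb C^{n\times p}$, and apply Lemma 4.3. Then $\mathcal W(V_j)\subset V_{j+b}$ for $j\le p$, and $\mathcal R\subset CU_p\subset V_{p+b}$. Lemma 3.1 gives a $b$-flag. Theorem 4.1 gives the reverse inequality. □

### 4.3. Real matrices and a prescribed first column

We pass to real matrices by replacing complex lines with real planes. Cohomological criteria for zero patterns appear in [1], and this doubling is a known device in real enumerative geometry [4].

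We use two presentations due to Borel [3]. The rational cohomology of the flag manifold of $\mathbb C^n$ is $\mathbb Q[x_1,\dots,x_n]$ modulo the elementary symmetric polynomials. That of $SO(2n)/SO(2)^n$ is $\mathbb Q[x_1,\dots,x_n]$ modulo $x_1\cdots x_n$ and the elementary symmetric polynomials in the $x_i^2$. The $x_i$ are the Euler classes of the tautological lines and oriented planes, respectively.

**LEMMA 4.5.** *Let $4p\le n$ and $b=p-g(n,p)$. Let $A,C,R$ be real matrices of sizes $2n\times2n$, $2n\times2p$, and $2p\times2n$. Then (4.4) holds for some nested subspaces $V_j\subset\mathbb R^{2n}$ and $U_j\subset\mathbb R^{2p}$ of dimension $2j$.*

*Proof.* Work first on the product of the flag manifolds of $\mathbb C^n$ and $\mathbb C^p$. At each point, divide the space of complex triples by the subspace satisfying (4.4). This defines a holomorphic vector bundle. Each triple gives a section, and these sections generate the bundle.

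By Sard's theorem, a generic such section is transverse to the zero section. By Lemma 4.3, its zero set is nonempty. A nonempty closed complex submanifold of a projective manifold has nonzero rational class. So the Euler class of the bundle is nonzero.

Split the two flags orthogonally into lines, with Euler classes $x_i$ and $y_i$. The bundle is then a smooth direct sum of Hom bundles between these lines, one for each scalar condition in (4.4). Its Euler class is

$$\Pi(x,y)=\prod_{j\le p,\ i>j+b}(x_i-x_j)(x_i-y_j)\prod_{j<i\le p}(y_i-x_j).$$

Thus $\Pi$ is not in the ideal $\mathcal I$ generated by the elementary symmetric polynomials in $x$ and those in $y$.

Form the corresponding sum of real Hom bundles between planes on

$$SO(2n)/SO(2)^n\times SO(2p)/SO(2)^p.$$

Oriented plane bundles $L,L'$ can be regarded as complex line bundles, and

$$\operatorname{Hom}_{\mathbb R}(L,L')\cong(\bar L\otimes L')\oplus(L\otimes L').$$

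Hence the Euler class of the real bundle is $\pm\Pi(x^2,y^2)$, with every variable squared.

Suppose that this class vanished. Express it in the generators of Borel's ideal, and average over all sign changes of the variables. Multiples of $x_1\cdots x_n$ become multiples of $x_1^2\cdots x_n^2$, and likewise for $y$. We would obtain $\Pi\in\mathcal I$, a contradiction. So every continuous section has a zero, including the section defined by $(A,C,R)$. □

**THEOREM 4.6.** *If $4p\le n$, then over both $\mathbb R$ and $\mathbb C$,*

$$\beta_{\mathbb F}(n,p)=n+p-\sqrt{n^2+2p^2}+O(1).$$

*The same formula holds for $\beta^0_{\mathbb F}(n,p)$.*

*Proof.* Since $\beta^0_{\mathbb F}\le\beta_{\mathbb F}$, the lower bounds follow from Theorem 4.1 and (4.1). For the upper bound, we first find a chain $0=L_0\subset L_1\subset\cdots$ exhausting $\mathbb F^n$ with

$$\dim L_{j+1}/L_j\le\kappa,\qquad \mathcal W(L_j)\subset L_{j+b},\qquad \mathcal R\subset L_{3b},\tag{4.8}$$

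where $\kappa\le2$ and $\kappa b=f(n,p)+O(1)$.

Over $\mathbb C$, take $\kappa=1$ and the flag from Theorem 4.4, noting that $p+b\le3b$.

Over $\mathbb R$, take $\kappa=2$ and put

$$p'=\lceil p/2\rceil,\qquad n'=\lceil n/2\rceil+2,\qquad b=p'-g(n',p').$$

Then $4p'\le n'$. Pad $A$ and $B$ with zeros to size $2n'$, factor $B=CR$, and apply Lemma 4.5. Continue beyond $V_{p'+b}$ as in Lemma 3.1, two dimensions at a time. Intersecting the chain with the invariant subspace $\mathbb R^n$ gives (4.8). Also $2b=f(n,p)+O(1)$ by (4.1), because $f$ is homogeneous of degree one and Lipschitz.

It remains to insert $q_1$. Define

$$J_0=\operatorname{span}\{q_1\},\quad J_1=\mathcal W(J_0),\quad J_2=\mathcal W(J_1),\quad J_{i+1}=J_i+AJ_i\quad(i\ge2).$$

Each step adds at most four dimensions. Put $M_j=L_j+J_{\lfloor j/b\rfloor}$. For $j\ge2b$ we have $\mathcal R\subset L_{j+b}$, so $\mathcal W(M_j)\subset M_{j+b}$ for every $j$.

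Refine this chain to a flag. Its first member is $M_0=\operatorname{span}\{q_1\}$. Any nonzero member $V$ lies between some $M_j$ and $M_{j+1}$, and therefore

$$\mathcal W(V)\subset M_{j+b+1},\qquad \dim M_{j+b+1}-\dim V\le\kappa(b+1)+8.$$

This gives lower bandwidth at most $f(n,p)+O(1)$. □

## 5. Examples

Table 1 evaluates the bounds for $n=1000$ with $q_1$ prescribed. For $p=30$, $50$, and $100$, the finite reduction of Theorem 3.3 attains the worst-case optimum.

TABLE 1. *Worst-case lower bandwidth for $n=1000$, over $\mathbb R$ or $\mathbb C$.*

| Rank $p$ | Li and Ye [8] | Theorems 2.2 and 3.3 | Lower bound (Theorem 4.1) |
|---|---|---|---|
| 30 | 31 | 31 | 31 |
| 50 | 51 | 49 | 49 |
| 100 | 101 | 92 | 92 |
| 250 | 251 | 201 | 191 |
| 500 | 500 | 335 | 276 |
| unrestricted | 500 | 335 | 294 (from $p=707$) |

## 6. Conclusions

We have given finite reductions of a monic quadratic matrix polynomial to lower bandwidth $\lfloor n/3\rfloor+2$, and to $\lceil np/(n+p)\rceil+1$ under the rank condition (1.2). For $p\le n/4$ we have determined the optimal bandwidth up to an absolute constant, and exactly in the complex case with a free first column.

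The reductions are direct methods. Unlike the process of [8], they do not produce the columns of $Q$ one at a time, and we have not analyzed their behavior in floating point arithmetic. The optimal bandwidth for $p>n/4$ is not determined here. Neither is the best constant that a finite method can reach for general pairs.
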